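# The Exact Order of the Capacity and Sample Complexity of Linear Ensemble Methods

Claude

*Autonomous unpublished manuscript*

**Running Title:** Exact capacity of linear ensemble methods

**Keywords:** ensemble methods, multivariate linear models, margin Natarajan dimension, sample complexity, capacity control

**Mathematics Subject Classification:** 68T10, 68Q32

## Abstract

A linear ensemble method merges the outputs of $N$ probabilistic classifiers on $Q$ categories by means of a multivariate linear model. Guermeur bounded the Natarajan dimension with margin $\gamma$ of this model by $\binom Q2 NQ/(4\gamma^2)$. In this article, we prove that for all $N\geqslant1$, $Q\geqslant3$ and $\gamma\in(0,\frac12]$, the dimension is equal, up to universal constant factors, to

$$\min\left\{NQ^2,\ \frac{Q\sqrt N}{\gamma},\ \frac{Q+\ln_+(\gamma\sqrt N)}{\gamma^2}\right\}.$$

The same quantity determines, with no logarithmic gap, the number of examples needed to learn a distribution that the model separates with margin $\gamma$. The optimal rate is attained by a learner that returns a function of the model.

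## 1 Introduction

A combiner of classifiers is usually fitted on the data left over once the classifiers have been trained. These data are scarce, so that the capacity of the combiner matters. This consideration led Guermeur [10] to combine multi-class support vector machines with linear ensemble methods (LEMs). They select their function in a multivariate linear model (MLM) whose outputs are probability vectors.

His measure of capacity is the Natarajan dimension with margin $\gamma$, which enters the guaranteed risks of large margin multi-category classifiers [9, 11]. Theorem 1 in [10] bounds it by a quantity of order $NQ^3/\gamma^2$. General results on linear classes can be used to lower this estimate, as we explain in Section 2.3, but they do not give the true order. To our knowledge, no matching lower bound was available for this model.

We determine the dimension up to universal constant factors, for all values of the three parameters. Three regimes appear, according to the position of $\gamma\sqrt N$ relative to $1/Q$ and $1$. We then turn to learning. Passing from a combinatorial dimension to a risk bound through a Sauer lemma costs logarithmic factors. We avoid this step, and obtain the optimal sample complexity for distributions that are separable with a margin.

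Section 2 presents the model and the earlier bounds. Section 3 gives the order of its capacity, and Section 4 that of its sample complexity. Section 5 concludes. All proofs are in the appendix.

## 2 Linear ensemble methods

We keep the definitions and notation of [10].

### 2.1 Theoretical framework

Let $Q\geqslant3$ be the number of categories and $N\geqslant1$ the number of classifiers. The unit simplex of $\mathbb R^n$ is denoted $U_n$, and $t_1,\dots,t_Q$ are the vertices of $U_Q$. The input of the combiner is a vector $v=(v^{(j)})_{1\leqslant j\leqslant N}\in U_Q^N$, where $v^{(j)}$ is the output of classifier $j$. For $g:U_Q^N\to\mathbb R^Q$, put

$$(\Delta g)_k(v)=\tfrac12\Big(g_k(v)-\max_{l\neq k}g_l(v)\Big).$$

The decision rule of $g$ returns $k$ if $(\Delta g)_k(v)>0$, and ties count as errors. Given a distribution $P$ on $U_Q^N\times[\![1,Q]\!]$, the *risk* of a decision rule is its probability of error. We write $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$.

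### 2.2 Class of functions and capacity measure

The components of a vector $w\in\mathbb R^{NQ^2}$ are written $w_{kjl}$, and $w^{(j)}$ is the $Q\times Q$ matrix $(w_{kjl})_{k,l}$.

**Definition 1 (Multivariate linear model, after Proposition 4 in [10])** *The polytope $V_{N,Q}$ consists of the vectors $\beta$ such that $\beta^{(j)}=\Theta_j\theta^{(j)}$ for all $j$, where $\Theta\in U_N$ and the columns of the matrices $\theta^{(j)}$ belong to $U_Q$. The MLM is the class $\mathcal G_\beta$ of the functions*

$$g_\beta(v)=\sum_{j=1}^N\Theta_j\,\theta^{(j)}v^{(j)},\qquad\beta\in V_{N,Q}.$$

**Definition 2 (Natarajan dimension with margin $\gamma$)** *A set $\{v_1,\dots,v_n\}\subset U_Q^N$ is $\gamma$-N-shattered by $\Delta\mathcal G_\beta$ if there are pairs $(k_i,l_i)$ of distinct categories and a vector $\mathbf c\in\mathbb R^n$ such that, for every $\mathbf y\in\{-1,1\}^n$, some $\beta\in V_{N,Q}$ satisfies*

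$$\forall i\in[\![1,n]\!],\quad\begin{cases}(\Delta g_\beta)_{k_i}(v_i)-c_i\geqslant\gamma&\text{if }y_i=1,\\ (\Delta g_\beta)_{l_i}(v_i)+c_i\geqslant\gamma&\text{if }y_i=-1.\end{cases}$$

*The largest cardinality of such a set is $\text{N-dim}(\Delta\mathcal G_\beta,\gamma)$.*

This dimension vanishes for $\gamma>\frac12$.

### 2.3 Discussion

Theorem 1 in [10] states that for $\gamma\in(0,\frac12]$,

$$\text{N-dim}(\Delta\mathcal G_\beta,\gamma)\leqslant\binom Q2\frac{NQ}{4\gamma^2}.\tag{1}$$

Its proof isolates one pair of categories by the pigeonhole principle. If all pairs are treated at once (Lemma 1 below), known tools yield three better estimates.

- Counting parameters gives $NQ^2$.
- Mendelson and Schechtman [16, Theorem 4.12] showed that the unit $\ell_1$ ball, acting on the unit Euclidean ball, has a fat-shattering dimension of order $1/\gamma$. After rescaling, this gives $O(Q\sqrt N/\gamma)$.
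- Massart's finite class inequality [3], applied to the $NQ^Q$ extreme points of $V_{N,Q}$, gives $(Q\ln Q+\ln N)/(2\gamma^2)$.

We take the minimum of these estimates as the benchmark. It still exceeds the dimension by an unbounded factor, for instance by a factor of order $\ln Q$ when $N=Q$ and $\gamma$ is fixed.

## 3 Capacity of the multivariate linear model

### 3.1 Exact order of the dimension

Let $\tau=\gamma\sqrt N$ and

$$D(N,Q,\gamma)=\min\left\{NQ^2,\ \frac{Q\sqrt N}{\gamma},\ \frac{Q+\ln_+\tau}{\gamma^2}\right\}.$$

**Theorem 1 (Capacity of the MLM)** *For all $N\geqslant1$, $Q\geqslant3$ and $\gamma\in(0,\frac12]$,*

$$\frac{D(N,Q,\gamma)}{7200}\leqslant\text{N-dim}(\Delta\mathcal G_\beta,\gamma)\leqslant\min\left\{NQ^2,\ \frac{32\,Q\sqrt N}{\gamma},\ \frac{364\,(Q+\ln_+\tau)}{\gamma^2}\right\}.$$

*The lower bound is achieved by a set shattered with $\mathbf c=0$.*

Thus, in the third term of the benchmark, the factor $\ln Q$ disappears and $\ln N$ drops to $\ln_+\tau$. After these changes, only the constants can be improved. Since $\gamma^2D=\min\{Q^2\tau^2,Q\tau,Q+\ln_+\tau\}$, the regimes are the following.

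| Margin | Order of the dimension |
|---|---|
| $\gamma\leqslant1/(Q\sqrt N)$ | $NQ^2$ |
| $1/(Q\sqrt N)\leqslant\gamma\leqslant1/\sqrt N$ | $Q\sqrt N/\gamma$ |
| $\gamma\geqslant1/\sqrt N$ | $\big(Q+\ln(\gamma\sqrt N)\big)/\gamma^2$ |

For fixed $N$ and $\gamma$, the dimension is of order $Q$ as $Q$ grows, whereas (1) is cubic. For fixed $Q$ and $\gamma$, it stays of order $Q/\gamma^2$ while $N$ ranges from $\gamma^{-2}$ to $e^{2Q}\gamma^{-2}$. In that range, adding classifiers costs only a constant factor.

### 3.2 A bound with small constants

The constants of Theorem 1 have not been optimized. The next bound is better suited to numerical use.

**Proposition 1** *Under the hypotheses of Theorem 1,*

$$\text{N-dim}(\Delta\mathcal G_\beta,\gamma)\leqslant\frac{\big(\sqrt{Q-1}+\sqrt{\ln N}\big)^2}{2\gamma^2}.$$

By the Cauchy-Schwarz inequality, the numerator is at most $Q(1+\ln N)\leqslant NQ$. Proposition 1 is therefore strictly sharper than (1) for every value of the parameters.

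### 3.3 Origin of the tools

The third upper bound of Theorem 1 treats the two levels of weights differently. The vector $\Theta$ is discretized by Maurey's sampling method, as in [18]. The matrices $\theta^{(j)}$ are learned by perceptrons [17], which avoids enumerating $Q^Q$ maps. The perceptrons are merged by a weighted majority vote [14].

The order of the second upper bound follows from [16]. We give another proof because Section 4 needs a sequential version without logarithms. Sequential estimates of this order up to logarithmic factors are due to Bullins, Guzmán, Martínez-Rubio and Molina [5]. Our proof combines the classical centre of gravity method with exponential weights under a Laplace prior, for which see [6].

The lower bounds use a sign matrix of the type introduced by Kashin [12]. The term $\gamma^{-2}\ln_+\tau$ arises already for binary convex combinations. There it is the counterpart of Spencer's discrepancy bound [19], and we claim no novelty for that special case. The link between discrepancy and margin shattering is developed in [1].

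## 4 Sample complexity of the linear ensemble methods

A distribution $P$ is *$\gamma$-separable* if some $\beta\in V_{N,Q}$ satisfies $(\Delta g_\beta)_y(v)\geqslant\gamma$ for $P$-almost every $(v,y)$.

**Definition 3 (Sample complexity)** *Let $m(\varepsilon,\delta)$ be the least sample size for which some learner, for every $\gamma$-separable $P$, returns a decision rule of risk at most $\varepsilon$ with probability at least $1-\delta$. Let $m_{\mathrm{MLM}}(\varepsilon,\delta)$ be the same quantity when the learner must return the decision rule of a function in $\mathcal G_\beta$.*

**Theorem 2 (Sample complexity of the MLM)** *There are universal constants $K_1,K_2>0$ such that, for all $N\geqslant1$, $Q\geqslant3$, $\gamma\in(0,\frac12]$, $\varepsilon\in(0,\frac18]$ and $\delta\in(0,\frac1{100}]$,*

$$K_1\frac{D(N,Q,\gamma)+\ln(1/\delta)}{\varepsilon}\leqslant m(\varepsilon,\delta)\leqslant m_{\mathrm{MLM}}(\varepsilon,\delta)\leqslant K_2\frac{D(N,Q,\gamma)+\ln(1/\delta)}{\varepsilon}.$$

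In the worst case over these distributions, a nonlinear combiner thus saves at most a constant factor over a linear one.

The proof uses Littlestone's on-line to batch conversion [13]. For the term $NQ^2$, it uses the compression of linear classifiers [7] and the block argument of [4]. To keep the learner inside the MLM in the third regime, we use a minimax argument over dyadic scales, in the spirit of [5], together with experts indexed by mistake times, as in [2].

## 5 Conclusions and further research

The margin Natarajan dimension of the MLM and its sample complexity under margin separability are both governed by $D(N,Q,\gamma)$, up to universal constants and over the whole range of the parameters.

Theorem 2 is a statistical statement, and we do not claim that its learners are computationally efficient. It remains to be seen whether the LEMs based on the quadratic or cross-entropy loss reach the same rate, and what the optimal rate is without separability.

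## A Proofs of the main results

### A.1 Reduction to linear inequalities

Write $V=V_{N,Q}$ and $D=D(N,Q,\gamma)$. For $v\in U_Q^N$ and $k\neq l$, define $z=z(v,k,l)\in\mathbb R^{NQ^2}$ by $z^{(j)}=\frac12(t_k-t_l)(v^{(j)})^T$. The set $\mathcal Z$ of these vectors is compact and satisfies $\mathcal Z=-\mathcal Z$. We have

$$\beta^Tz(v,k,l)=\tfrac12\big((g_\beta)_k(v)-(g_\beta)_l(v)\big)\geqslant(\Delta g_\beta)_k(v).\tag{2}$$

With the Frobenius inner product and norm on matrices, and the notation of Definition 1,

$$\|\beta\|_1=Q,\qquad\|\theta^{(j)}\|^2\leqslant Q,\qquad\|z^{(j)}\|^2\leqslant\tfrac12,\qquad|\langle\theta^{(j)},z^{(j)}\rangle|\leqslant\tfrac12.\tag{3}$$

A *query* is a pair $(z,c)\in\mathcal Z\times\mathbb R$. A finite sequence of queries $(z_i,c_i)$ with signs $\sigma_i\in\{-1,1\}$ is *$\gamma$-consistent* if some $\beta\in V$ satisfies $\sigma_i(\beta^Tz_i-c_i)\geqslant\gamma$ for all $i$.

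**Lemma 1** *If $n$ points are $\gamma$-N-shattered, then there are $n$ queries that are $\gamma$-consistent with every choice of signs.*

**Proof** Take $z_i=z(v_i,k_i,l_i)$ and the $c_i$ of Definition 2. Apply (2) to $z_i$ when $\sigma_i=1$, and to $-z_i=z(v_i,l_i,k_i)$ when $\sigma_i=-1$. ■

We use two kinds of deterministic sequential procedures.

- A *sign predictor* receives queries one at a time. It guesses the sign of each query before that sign is revealed.
- A *cutting rule* maps each finite sequence $z_1,\dots,z_{i-1}$ in $\mathcal Z$ to a vector $w_i\in\mathbb R^{NQ^2}$. A sequence $z_1,\dots,z_n$ is a *$\gamma$-run* of the rule if some $\beta\in V$ satisfies $(\beta-w_i)^Tz_i\geqslant\gamma$ for all $i\leqslant n$.

### A.2 Proof of Proposition 1

Take the queries of Lemma 1 and independent uniform signs $\sigma_i$. Put $Z=\sum_i\sigma_iz_i$. Summing the consistency inequalities and taking expectations gives

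$$n\gamma\leqslant\mathbb E\max_{\beta\in V}\beta^TZ=\mathbb E\max_jF_j,\qquad F_j=\max_{\theta^{(j)}}\langle\theta^{(j)},Z^{(j)}\rangle=\sum_l\max_kZ_{kjl}.$$

Each column $x$ of $Z^{(j)}$ sums to zero, so that $\max_kx_k\leqslant\sqrt{(Q-1)/Q}\,\|x\|_2$. Hence $F_j\leqslant\sqrt{Q-1}\,\|Z^{(j)}\|$, and (3) gives $\mathbb EF_j\leqslant\sqrt{(Q-1)n/2}$.

By (3), changing one sign changes $F_j$ by at most $1$. The bounded differences inequality [3] gives $\mathbb Ee^{\lambda(F_j-\mathbb EF_j)}\leqslant e^{\lambda^2n/8}$ for all $\lambda>0$. It follows that $\mathbb E\max_j(F_j-\mathbb EF_j)\leqslant\sqrt{(n\ln N)/2}$. Therefore $n\gamma\leqslant\sqrt{n/2}\,(\sqrt{Q-1}+\sqrt{\ln N})$. ■

### A.3 Proof of the upper bound of Theorem 1

We need one lemma for each kind of procedure.

**Lemma 2** *There is a Borel cutting rule whose $\gamma$-runs have length at most $32\,Q\sqrt N/\gamma$.*

**Proof** Let $h=\gamma/(4\sqrt N)$, and let $f_1$ be the probability density on $\mathbb R^{NQ^2}$ proportional to $e^{-\|w\|_1/h}$. Let $w_i$ be the centroid of $f_i$, and on receiving $z_i$, put

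$$\ell_i(w)=\Big(1-\frac{(w-w_i)^Tz_i}{\gamma}\Big)_+,\qquad f_{i+1}=f_i\,e^{-\ell_i}.$$

Each $f_i$ is log-concave. By Grünbaum's inequality for log-concave densities [15], a closed half-space containing the centroid carries at least a fraction $1/e$ of the mass. On the half-space $(w-w_i)^Tz_i\leqslant0$, we have $\ell_i\geqslant1$. Thus

$$\int f_{n+1}\leqslant\Big(1-\frac{1-e^{-1}}{e}\Big)^n\leqslant e^{-n/4}.$$

Suppose that $\beta$ witnesses a $\gamma$-run of length $n$, and let $\xi$ have density $f_1$. The components of $\xi$ are independent and symmetric, with variance $2h^2$. Since $\|z_i\|_2^2\leqslant N/2$,

$$\mathbb E\,\ell_i(\beta+\xi)\leqslant\frac{\mathbb E(-\xi^Tz_i)_+}{\gamma}=\frac{\mathbb E|\xi^Tz_i|}{2\gamma}\leqslant\frac{h\sqrt N}{2\gamma}=\frac18.$$

Moreover, $f_1(\beta+\xi)\geqslant e^{-Q/h}f_1(\xi)$ because $\|\beta\|_1=Q$. Jensen's inequality yields

$$\int f_{n+1}\geqslant e^{-Q/h}\,\mathbb E\exp\Big(-\sum_i\ell_i(\beta+\xi)\Big)\geqslant e^{-Q/h-n/8}.$$

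Comparing the two estimates gives $n\leqslant8Q/h$. ■

**Lemma 3** *For every $u>0$, there is a sign predictor that makes at most*

$$B(u)=\frac{364\,\big(Q+\ln_+(u\sqrt N)\big)}{u^2}$$

*mistakes on every $u$-consistent sequence.*

**Proof** If $u>\frac12$, then $|\beta^Tz_i|\leqslant\frac12$ forces $\sigma_ic_i<0$, and no mistake need be made. Assume that $u\leqslant\frac12$.

Let $J=\lceil25/u^2\rceil\leqslant26/u^2$. Let $\Pi$ be the set of the vectors in $U_N$ whose components are multiples of $1/J$. Then

$$\ln|\Pi|=\ln\binom{N+J-1}{J}\leqslant J\Big(1+\ln\Big(1+\frac{Nu^2}{25}\Big)\Big)\leqslant\frac{28+52\ln_+(u\sqrt N)}{u^2}.\tag{4}$$

For $\pi\in U_N$, put $\langle w,w'\rangle_\pi=\sum_j\pi_j\langle w^{(j)},w'^{(j)}\rangle$, with associated seminorm $\|\cdot\|_\pi$.

Each $\pi\in\Pi$ is an expert. It has a weight, initially $1$, and a vector $\omega_\pi\in\mathbb R^{NQ^2}$, initially $0$. On the query $(z,c)$, it votes $1$ if $\langle\omega_\pi,z\rangle_\pi\geqslant c$ and $-1$ otherwise. The predictor follows the weighted majority, with ties resolved as $1$. If the predictor is right, nothing changes. If it is wrong and the true sign is $\sigma$, every expert that voted wrongly halves its weight and adds $2u\sigma z$ to its vector.

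Fix a $u$-consistent sequence, with witness $\beta$ given by $(\Theta,\theta)$. Number the mistakes of the predictor $i=1,\dots,n$, and let $n_\pi$ be the number of updates of $\pi$. Each mistake multiplies the total weight by at most $3/4$, so that

$$\forall\pi\in\Pi,\qquad n\ln(4/3)\leqslant\ln|\Pi|+n_\pi\ln2.\tag{5}$$

Put $\xi_i(\pi)=|\langle\theta,z_i\rangle_\pi-\beta^Tz_i|$. If $\pi$ is updated at mistake $i$, then $\sigma_i\langle\theta-\omega_\pi,z_i\rangle_\pi\geqslant u-\xi_i(\pi)$ before the update. By (3), the update decreases $\|\theta-\omega_\pi\|_\pi^2$ by at least

$$4u\big(u-\xi_i(\pi)\big)-2u^2=2u^2-4u\,\xi_i(\pi).$$

This squared seminorm is initially at most $Q$. Hence

$$n_\pi\leqslant\frac{Q}{2u^2}+\frac2u\sum_{i=1}^n\xi_i(\pi).$$

Now let $\pi$ be the empirical distribution of $J$ independent indices drawn from $\Theta$. The mean of $\langle\theta,z_i\rangle_\pi$ is $\beta^Tz_i$, and (3) gives $\mathbb E\,\xi_i(\pi)\leqslant1/(2\sqrt J)\leqslant u/10$. Some expert therefore satisfies $n_\pi\leqslant Q/(2u^2)+n/5$.

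Since $\ln(4/3)-(\ln2)/5>1/7$ and $Q\geqslant3$, (4) and (5) give

$$n\leqslant\frac{7\big(28+Q/2+52\ln_+(u\sqrt N)\big)}{u^2}\leqslant B(u).\qquad■$$

**Proof of the upper bound** Consider the $n$ queries of Lemma 1.

1. Suppose that $\sum_i\lambda_iz_i=0$ with $\lambda\neq0$. Replacing $\lambda$ by $-\lambda$ if needed, assume that $\sum_i\lambda_ic_i\geqslant0$. Signs with $\sigma_i\lambda_i=|\lambda_i|$ provide a $\beta$ such that $0<\gamma\|\lambda\|_1\leqslant\sum_i\lambda_i(\beta^Tz_i-c_i)\leqslant0$, a contradiction. The $z_i$ are thus linearly independent, and $n\leqslant NQ^2$.

2. Let $w_i$ be the answer of the rule of Lemma 2 to $\sigma_1z_1,\dots,\sigma_{i-1}z_{i-1}$. Choose the signs successively so that $\sigma_i(w_i^Tz_i-c_i)\leqslant0$. By consistency, $(\sigma_iz_i)_{i\leqslant n}$ is a $\gamma$-run. Hence $n\leqslant32\,Q\sqrt N/\gamma$.

3. Present the queries to the predictor of Lemma 3 with $u=\gamma$, and choose each sign opposite to its guess. It makes $n$ mistakes on a $\gamma$-consistent sequence, so that $n\leqslant B(\gamma)$. ■

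### A.4 Proof of the lower bound of Theorem 1

Let $n_0$ be the largest cardinality of a set that is $\gamma$-N-shattered with $\mathbf c=0$. Consider the $Q$ points $(t_l,\dots,t_l)$, each with the pair of categories $(1,2)$. Setting column $l$ of every $\theta^{(j)}$ to $t_1$ or $t_2$, according to the sign required at point $l$, shatters them with margin $\frac12$. Thus

$$n_0\geqslant Q.\tag{6}$$

The two other constructions share a sign matrix. Put $M_1=1$, and $M_R=100R$ for integers $R\geqslant2$.

**Lemma 4** *Let $R\geqslant1$ and $M=M_R$. There is a matrix $A\in\{-1,1\}^{R\times M}$ such that, for every $\mathbf y\in\{-1,1\}^R$, some $\alpha\in[-1,1]^M$ satisfies*

$$\forall r\in[\![1,R]\!],\qquad y_r\frac{(A\alpha)_r}{M}\geqslant\frac1{2\sqrt R}.$$

*For $R=1$, the right-hand side can be replaced by $1$.*

**Proof** For $R=1$, take $A=(1)$ and $\alpha=y_1$. For $R\geqslant2$, draw the columns $A_j$ independently and uniformly from $\{-1,1\}^R$. Khintchine's inequality with its best constant [20] gives $\mathbb E|\lambda^TA_j|\geqslant1/\sqrt2$ whenever $\|\lambda\|_2=1$. With independent uniform signs $\sigma_j$, symmetrization and the contraction principle [3] give

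$$\mathbb E\sup_{\|\lambda\|_2=1}\Big(\mathbb E|\lambda^TA_1|-\frac1M\sum_j|\lambda^TA_j|\Big)\leqslant\frac2M\,\mathbb E\Big\|\sum_j\sigma_jA_j\Big\|_2\leqslant2\sqrt{\frac RM}=\frac15.$$

Some matrix $A$ therefore satisfies $\|A^T\lambda\|_1/M\geqslant\|\lambda\|_2/2$ for all $\lambda$. By the minimax theorem,

$$\max_{\alpha\in[-1,1]^M}\min_r\,y_r\frac{(A\alpha)_r}{M}=\min_{p\in U_R}\frac{\|A^T(p_ry_r)_{r}\|_1}{M}\geqslant\frac1{2\sqrt R}.\qquad■$$

In particular, the rows of $A$ are distinct, which makes the points constructed below distinct. In both constructions, unused classifiers receive weight $\Theta_j=0$ and output $t_1$.

**Lemma 5** *Let $K$ and $R$ be positive integers with $K\leqslant Q/2$, $M_R\leqslant N$ and $8K\sqrt R\,\gamma\leqslant1$. Then $n_0\geqslant KRQ/6$.*

**Proof** Put $M=M_R$ and $L=\lfloor(Q+1)/4\rfloor$. Then $L\geqslant Q/6$ and $K+2L\leqslant Q$. Choose pairwise distinct indices $a(p)$ and $b(q,x)$ in $[\![1,Q]\!]$, for $p\in[\![1,K]\!]$, $q\in[\![1,L]\!]$ and $x\in\{-1,1\}$. For $r\in[\![1,R]\!]$, define the point $v_{pqr}$ by

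$$v_{pqr}^{(j)}=\tfrac12\,t_{a(p)}+\tfrac12\,t_{b(q,A_{rj})},\qquad j\leqslant M,$$

and attach to it the pair $(2p-1,2p)$. The first half of the input will lift these two categories above the others. The second half will decide between them.

Given signs $y_{pqr}$, let $\alpha^{pq}$ be the vector provided by Lemma 4 for $(y_{pqr})_r$. For $j\leqslant M$, set $\Theta_j=1/M$ and

$$\theta^{(j)}t_{a(p)}=\frac{t_{2p-1}+t_{2p}}2,\qquad\theta^{(j)}t_{b(q,x)}=\sum_{p=1}^K\frac{(1+x\alpha_j^{pq})\,t_{2p-1}+(1-x\alpha_j^{pq})\,t_{2p}}{2K}.$$

These columns belong to $U_Q$. The others are chosen arbitrarily in $U_Q$.

Let $\rho=(A\alpha^{pq})_r/M\in[-1,1]$. At $v_{pqr}$, the outputs of indices $2p-1$ and $2p$ are

$$\frac14+\frac{1+\rho}{4K}\qquad\text{and}\qquad\frac14+\frac{1-\rho}{4K}.$$

Every other output is zero if $K=1$, and at most $1/(2K)\leqslant\frac14$ if $K\geqslant2$. Hence

$$(\Delta g_\beta)_{2p-1}(v_{pqr})=-(\Delta g_\beta)_{2p}(v_{pqr})=\frac{\rho}{4K}.$$

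Since $y_{pqr}\,\rho/(4K)\geqslant1/(8K\sqrt R)\geqslant\gamma$, the $KLR$ points are shattered with $\mathbf c=0$. ■

**Lemma 6** *Let $R$ and $S$ be positive integers with $2^SM_R\leqslant N$. If $R=1$ or $4\sqrt R\,\gamma\leqslant1$, then $n_0\geqslant RS$.*

**Proof** Put $M=M_R$, and index $2^SM$ classifiers by $(j,x)\in[\![1,M]\!]\times\{-1,1\}^S$. For $r\leqslant R$ and $s\leqslant S$, let block $(j,x)$ of the point $v_{rs}$ be $t_1$ if $A_{rj}x_s=1$, and $t_2$ otherwise. Attach the pair $(1,2)$ to every point.

Given signs $y_{rs}$, let $\alpha^s$ be provided by Lemma 4 for $(y_{rs})_r$. Take all the matrices $\theta^{(j,x)}$ equal to the identity, and

$$\Theta_{(j,x)}=\frac1M\prod_{s=1}^S\frac{1+x_s\alpha_j^s}{2}.$$

At $v_{rs}$, only the first two outputs can be nonzero, and their difference is $(A\alpha^s)_r/M$. The margin is thus at least $1/(4\sqrt R)$, and it equals $\frac12$ when $R=1$. ■

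**Proof of the lower bound** Put $D_0=\min\{NQ^2,Q\sqrt N/\gamma,Q/\gamma^2\}$. We first show that $n_0\geqslant D_0/3600$. If $\gamma>\frac18$, this follows from (6), since $D_0\leqslant64Q$. If $\gamma\leqslant\frac18$, let

$$N'=\min\{N,\gamma^{-2}\},\qquad R=\max\{1,\lfloor N'/100\rfloor\}\geqslant N'/200.$$

Then $M_R\leqslant N$ and $8\sqrt R\,\gamma\leqslant1$. Apply Lemma 5 with

$$K=\min\left\{\Big\lfloor\frac Q2\Big\rfloor,\Big\lfloor\frac1{8\sqrt R\,\gamma}\Big\rfloor\right\}\geqslant\min\left\{\frac Q3,\frac1{16\sqrt R\,\gamma}\right\}.$$

This gives

$$n_0\geqslant\min\left\{\frac{Q^2R}{18},\frac{Q\sqrt R}{96\gamma}\right\}\geqslant\frac1{3600}\min\left\{Q^2N',\frac{Q\sqrt{N'}}{\gamma}\right\}\geqslant\frac{D_0}{3600}.$$

If $\ln_+\tau\leqslant Q$, then $D\leqslant2D_0$ and the proof is complete. Otherwise, $\tau>e^3>14$. Take

$$R=\max\left\{1,\Big\lfloor\frac1{16\gamma^2}\Big\rfloor\right\}\geqslant\frac1{32\gamma^2},\qquad S=\Big\lfloor\log_2\frac{\tau^2}7\Big\rfloor\geqslant\ln\tau.$$

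Since $M_R\leqslant7/\gamma^2$, we have $2^SM_R\leqslant N$. Lemma 6 gives $n_0\geqslant(\ln\tau)/(32\gamma^2)\geqslant D/64$. ■

### A.5 Proof of Theorem 2

The predictor of Lemma 3 is not linear. The first of three lemmas replaces it with a cutting rule.

**Lemma 7** *There are a universal constant $K_3$ and a Borel cutting rule whose $\gamma$-runs have length at most $K_3(Q+\ln_+\tau)/\gamma^2$.*

**Proof** The argument has four steps. Put $\eta=\gamma/2$.

*1. A finite game.* Choose a finite set $\mathcal Z_0\subset\mathcal Z$ and a Borel map $z\mapsto z^\circ\in\mathcal Z_0$ such that $|(\beta-w)^T(z-z^\circ)|\leqslant\eta$ for all $z\in\mathcal Z$ and $\beta,w\in V$.

Call $W\subset V$ *$0$-resistant* if it is nonempty. Call it *$(r+1)$-resistant* if, for every $w\in V$, there is $z\in\mathcal Z_0$ such that $\{\beta\in W:(\beta-w)^Tz\geqslant\eta\}$ is $r$-resistant.

Suppose that $V$ is not $n$-resistant. We can then choose $w_1,\dots,w_n$ in $V$, each as a function of the preceding $z_i^\circ$, so that no $\beta\in V$ satisfies $(\beta-w_i)^Tz_i^\circ\geqslant\eta$ for all $i\leqslant n$. This defines a Borel rule whose $\gamma$-runs are shorter than $n$. It therefore suffices to bound $n$ under the assumption that $V$ is $n$-resistant.

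*2. A random play.* Let $W$ be $(r+1)$-resistant. Call $(z,c)\in\mathcal Z_0\times\mathbb R$ *allowed* if $\{\beta\in W:\beta^Tz\geqslant c\}$ is $r$-resistant. For every $w\in V$, some allowed pair satisfies $c-w^Tz=\eta$. By compactness, finitely many of the open sets $\{w:c-w^Tz>3\eta/4\}$, with $(z,c)$ allowed, cover $V$. The minimax theorem then provides a finitely supported distribution $\mu_{W,r}$ on allowed pairs such that

$$\forall w\in V,\qquad\mathbb E_{\mu_{W,r}}\big[c-w^Tz\big]\geqslant3\eta/4.\tag{7}$$

Start from $W_1=V$. At step $i\leqslant n$, draw $(z_i,c_i)$ and $(z_i',c_i')$ independently from $\mu_{W_i,n-i}$, and put $W_{i+1}=\{\beta\in W_i:\beta^Tz_i\geqslant c_i\}$. At the end, select $\beta\in W_{n+1}$ as a function of the unprimed pairs only.

Conditionally on all the unprimed pairs, $(z_i',c_i')$ still has distribution $\mu_{W_i,n-i}$. By (7), the variable $e_i=c_i'-\beta^Tz_i'$ satisfies $\mathbb Ee_i\geqslant3\eta/4$.

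For integers $s\geqslant0$, put $u_s=2^{s-2}\eta$ and $\nu_s=|\{i:e_i\geqslant2u_s\}|$. Every real number $x$ satisfies $x\leqslant\eta/2+\sum_s2u_s\mathbf 1_{\{x\geqslant2u_s\}}$. Applying this to the $e_i$, summing and taking expectations gives

$$n\leqslant\sum_{s\geqslant0}2^{s+1}\,\mathbb E\nu_s.\tag{8}$$

*3. A bound at one scale.* Fix $s$, and write $u=u_s$ and $B=B(u)$. The vector $\beta$ witnesses, with margin $u$, the sign $1$ for every query $(z_i,c_i-u)$. It also witnesses the sign $-1$ for $(z_i',c_i'-u)$ whenever $e_i\geqslant2u$.

To each word $a\in\{0,+,-\}^n$, attach a copy of the predictor of Lemma 3 at scale $u$. At the end of step $i$, this copy is given:

- nothing, if $a_i=0$;
- the query $(z_i,c_i-u)$ with sign $1$, if $a_i=+$;
- the query $(z_i',c_i'-u)$ with sign $-1$, if $a_i=-$.

Let $\varphi_i^a$ and $\psi_i^a$ be the guesses that it would make, from its state at the start of step $i$, on the unprimed and the primed query respectively. Define

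$$X_a=\prod_{i:\,a_i=0}\Big(1+\frac{\varphi_i^a-\psi_i^a}{2}\Big)\geqslant0.$$

Given the preceding steps, the two queries have the same distribution. Each factor thus has conditional mean $1$, and $\mathbb EX_a=1$.

For a given outcome of the play, build a word $a^*$ from left to right. Put $a_i^*=+$ if $\varphi_i^{a^*}=-1$. Otherwise, put $a_i^*=-$ if $e_i\geqslant2u$ and $\psi_i^{a^*}=1$. In the remaining cases, put $a_i^*=0$. This is well defined, since the guesses at step $i$ depend only on the earlier letters.

Every nonzero letter of $a^*$ is a mistake on a $u$-consistent sequence, so that there are at most $B$ of them. At a zero letter, the factor in $X_{a^*}$ is at least $1$, and it equals $2$ if $e_i\geqslant2u$. Hence $X_{a^*}\geqslant2^{\nu_s-B}$.

Let $|a|$ be the number of nonzero letters of $a$. For every $\lambda\in(0,1]$,

$$\mathbb E\big[\lambda^B2^{\nu_s-B}\big]\leqslant\sum_a\lambda^{|a|}\,\mathbb EX_a=(1+2\lambda)^n.$$

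Jensen's inequality yields $\mathbb E\nu_s\leqslant B\log_2(2/\lambda)+3n\lambda$.

*4. Summation over the scales.* Take $\lambda=2^{-2s-5}$ at scale $s$. Substitution in (8) gives

$$\frac58\,n\leqslant\sum_{s\geqslant0}2^{s+1}(2s+6)\,B(u_s).$$

Since $u_s=2^{s-3}\gamma$, we have $B(u_s)\leqslant64\,(1+s)\,4^{-s}B(\gamma)$. The series is therefore at most a universal constant times $B(\gamma)$. ■

**Lemma 8** *If a Borel cutting rule has no $\gamma$-run longer than $T\geqslant1$, then*

$$m_{\mathrm{MLM}}(\varepsilon,\delta)\leqslant m_1+m_2,\qquad m_1=\Big\lceil\frac{8\,(T+\ln(2/\delta))}{\varepsilon}\Big\rceil,\quad m_2=\Big\lceil\frac{12\ln(2(T+1)/\delta)}{\varepsilon}\Big\rceil.$$

**Proof** Every $w\in\mathbb R^{NQ^2}$ defines the scores $\sum_jw^{(j)}v^{(j)}$. Their decision rule is that of a function in $\mathcal G_\beta$. Indeed, the vector with components

$$\frac1{NQ}\left(1+\frac{w_{kjl}-Q^{-1}\sum_{k'}w_{k'jl}}{1+2\|w\|_\infty}\right)$$

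belongs to $V$, and its score differences are a fixed positive multiple of those of $w$.

Process the first $m_1$ examples in order. Keep the current vector $w_i$ of the rule until it misclassifies an example $(v,y)$. Then take the smallest $l\neq y$ with $w_i^Tz(v,y,l)\leqslant0$, and give $z_i=z(v,y,l)$ to the rule. By (2) and separability, these vectors almost surely form a $\gamma$-run. There are thus at most $T$ mistakes, and at most $T+1$ classifiers are used.

Let $r_q$ be the risk of the classifier applied to example $q$, and let $I_q$ be the indicator of a mistake on that example. Given the past, $2^{-I_q}e^{r_q/2}$ has mean $(1-r_q/2)e^{r_q/2}\leqslant1$. Markov's inequality, applied to the product of these variables, shows that with probability at least $1-\delta/2$,

$$\sum_{q=1}^{m_1}r_q\leqslant2\big(T+\ln(2/\delta)\big).$$

In that event, one of the classifiers has risk at most $\varepsilon/4$.

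Return the classifier with the fewest errors on the remaining $m_2$ examples. By the multiplicative Chernoff bounds, a classifier of risk at most $\varepsilon/4$ has empirical error at least $\varepsilon/2$ with probability at most $e^{-m_2\varepsilon/12}$. A classifier of risk above $\varepsilon$ has empirical error at most $\varepsilon/2$ with probability at most $e^{-m_2\varepsilon/8}$. A union bound over the classifiers completes the proof. ■

**Lemma 9** *With $d=NQ^2$ and $b=\lceil(\ln4+d^{-1}\ln(1/\delta))/\varepsilon\rceil$, we have $m_{\mathrm{MLM}}(\varepsilon,\delta)\leqslant2db$.*

**Proof** Each example defines a compact convex set $C_i=\{\beta\in V:(\Delta g_\beta)_{y_i}(v_i)\geqslant\gamma\}$. Almost surely, these sets intersect. Return the unique point $\hat\beta$ of least Euclidean norm in their intersection.

The sets $C_i$ and the nonempty open ball $\{\beta:\|\beta\|_2<\|\hat\beta\|_2\}$ have no common point. By Helly's theorem, at most $d+1$ of them already have no common point, and the ball must be one of these. There is thus a set of at most $d$ examples such that every subsample containing it also has $\hat\beta$ as its solution.

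Split the sample in advance into $2d$ blocks of size $b$. Then $\hat\beta$ is the solution for some union of $d$ blocks, and it classifies the other $db$ examples correctly. For a fixed union, the probability that its solution has risk above $\varepsilon$ and makes no error on the other blocks is at most $e^{-\varepsilon db}$. There are at most $4^d$ unions, and $4^de^{-\varepsilon db}\leqslant\delta$. ■

**Proof of Theorem 2** For the upper bound, consider which of its three terms attains the minimum $D$. If it is the first, apply Lemma 9. If it is the second, apply Lemmas 2 and 8. If it is the third, apply Lemmas 7 and 8.

For the lower bound, Section A.4 provides $n_0\geqslant\max\{3,D/7200\}$ points $v_i$ shattered with $\mathbf c=0$. Label each $v_i$ arbitrarily by $k_i$ or $l_i$. Every distribution on the resulting labelled points is $\gamma$-separable. Reading every prediction other than $k_i$ as $l_i$ does not increase the risk. Any learner as in Definition 3 therefore learns the class of all dichotomies of $n_0$ points. By [8], for $\varepsilon\leqslant\frac18$ and $\delta\leqslant\frac1{100}$, this requires at least

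$$\max\left\{\frac{n_0-1}{32\,\varepsilon},\ \frac{1-\varepsilon}{\varepsilon}\ln\frac1\delta\right\}$$

examples, which gives the constant $K_1$. ■
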